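# Anchoring and Accuracy: Equilibrium Learning in Networks at Any Level of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Banerjee and Compte, in which players who mishear their neighbors choose how much weight to keep on their own initial opinion. Those authors show that on a fixed network, as the variance $\varpi$ of persistent errors vanishes, the equilibrium excess loss is of order $\varpi^{1/3}$. For non-negatively correlated errors, we determine the excess loss of the worst-off player up to a universal constant, in every equilibrium, on every strongly connected network and at every noise level. As noise vanishes on a fixed network, the equilibrium becomes unique and our formula becomes exact. For equally precise signals and a common error variance, we also find the order of the worst case over unweighted undirected networks of each size. Over all sizes, with independent errors, it is $\varpi^{1/6}$.

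## 1 Introduction

In May 2011, Facebook had 721 million active users, and 99.9% of them belonged to one connected component (Ugander et al., 2011). Messages do not cross such a network intact. One short statement about health care, which users were asked to repost, circulated in over a hundred thousand variants (Adamic et al., 2016). Each retelling may distort only a little, but there are a great many retellings.

Banerjee and Compte (2024), henceforth BC, ask how people would adapt to such distortions. Each of their players uses a Friedkin–Johnsen (FJ) rule, which mixes what she hears with her own initial opinion, or *seed*. She chooses the weight $m_i$ on her seed to make her long-run opinion accurate. BC's central quantitative finding (their Result 3) is a *cube-root law*. On a given network, when the error variance $\varpi$ is small, equilibrium weights and excess losses are of order $\varpi^{1/3}$.

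In that law, both the constants and the meaning of "small" depend on the network in an unspecified way. It therefore does not say what happens on a large network at a given noise level. We answer that question for strongly connected networks and persistent, non-negatively correlated errors.

A profile of weights can go wrong in two ways. A player's seed may have too much influence on her own opinion, or her opinion may carry too much cumulated error. We measure both in units of variance, and let $\Psi$ be the lowest level to which both can be held for all players at once. This number involves no strategic reasoning, and it can be found by a one-dimensional search.

Result 1, our main result, says that in every equilibrium the worst-off player's excess loss lies between $\Psi$ and $169\Psi$. The constant does not depend on the network, its size, the precision of the seeds or the level of noise.

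Result 2 returns to BC's limit of vanishing noise on a fixed network. The equilibrium is then unique, and every player's excess loss is asymptotically equal to $\Psi$. This gives the constants in the cube-root law in terms of hitting times. Result 3 deduces that in this limit, with symmetric seeds and errors, the directed circle is the best of all networks of its size.

Result 4 concerns unweighted undirected networks, with equally precise seeds and a common error variance $\varpi\le1$. With independent errors, the worst excess loss over networks of $n\ge3$ players is of order
$$\min\{n\varpi^{1/3},\ \varpi^{1/6}\}.$$
So the cube-root law does not hold uniformly over networks. Nevertheless, in any large network of this kind, every player is close to the truth when noise is small.

### 1.1 Related Literature

The rules come from DeGroot (1974) and Friedkin and Johnsen (1990). The game and its best responses are due to BC, whose statements we number as in the 2023 arXiv version. They compute the constants in the cube-root law for the complete network, the directed circle and the star, and examine large versions of these three. Our proof of Result 2 refines their idea of adding up the influences of the players' own seeds. The comparison behind Result 1 is, to our knowledge, new.

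Without transmission errors, Golub and Jackson (2010) show that DeGroot averaging finds the truth in large networks when no player retains much influence. Como, Fagnani and Proskurnikov (2025) characterize the equilibria of a noiseless game in which players choose their self-confidence. Amir et al. (2021) design a variant of DeGroot averaging that resists distortions on networks of bounded degree and moderate growth. Their distortions may be adversarial, whereas ours are random. On the other hand, our players choose their own rules, and Result 4 needs no bound on degrees or growth.

Reading anchored opinions through a random walk is standard (see Ghaderi and Srikant, 2014). Jadbabaie and Olshevsky (2019) express disagreement under fixed rules and transitory noise through hitting times. The networks that attain our $\varpi^{1/6}$ bound are lollipops, which maximize hitting times (Brightwell and Winkler, 1990). Our matching upper bound is in the spirit of Barnes and Feige (1996), who show that a walk on an undirected graph meets $N$ distinct vertices in expected time $O(N^3)$.

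## 2 Basic Model

### 2.1 Rules and errors

There are $n\ge2$ players. The network is an irreducible stochastic matrix $A$, with stationary distribution $\rho$. Player $i$ has a seed $x_i=\theta+\delta_i$, where $\theta$ is the state. The $\delta_i$ are independent, with mean zero and variances $\sigma_i^2>0$.

Player $i$ hears her neighbors with a persistent error $\xi_i$. The vector $\xi$ has mean zero, is independent of $\theta$ and $\delta$, and has covariance matrix $\Omega$. **Throughout, we assume $\Omega_{ii}>0$ and $\Omega_{ij}\ge0$ for all $i,j$.**

Starting from $y^0=x$, opinions follow
$$y_i^t=(1-\gamma_i)y_i^{t-1}+\gamma_i\Big(m_ix_i+(1-m_i)\big((Ay^{t-1})_i+\xi_i\big)\Big),\tag{FJ}$$
with $m_i\in[0,1]$ and $\gamma_i\in(0,1]$. Let $M=\operatorname{diag}(m)$. If $m\ne0$, the iteration matrix is substochastic and every player leads to a row with sum below one. Opinions then converge, whatever $\gamma$ is, to the solution of
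$$y=Mx+(I-M)(Ay+\xi).\tag{1}$$
If $m=0$, opinions drift at a speed proportional to $\rho\cdot\xi$.

We write $\langle Y,Z\rangle=E[YZ]$ and $\|Y\|^2=E[Y^2]$. Since $\Omega$ has non-negative entries, any two vectors $g,g'$ satisfy
$$0\le g\le g'\quad\Longrightarrow\quad\|g\cdot\xi\|\le\|g'\cdot\xi\|.\tag{2}$$

### 2.2 Losses and equilibrium

Player $i$ chooses $m_i$ to minimize $L_i=E(y_i-\theta)^2$, with $L_i=\infty$ when $m=0$. An *equilibrium* is a pure Nash equilibrium of this game.

The efficient average of the seeds is $y^*=\pi\cdot x$, and its loss is $v^*$, where
$$v^*=\Big(\sum_i\sigma_i^{-2}\Big)^{-1},\qquad \pi_i=v^*/\sigma_i^2.$$
We call $e_i=L_i-v^*$ the *excess loss* of player $i$, and we set $\Delta=\max_ie_i$.

## 3 Some properties of long-run opinions

As in BC, technical steps are called Propositions and the conclusions are called Results. Proofs not given in the text are in the Appendix.

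### 3.1 Tracing an opinion to its source

Let $(X_t)$ be the random walk with transition matrix $A$, and let $T_j=\min\{t\ge0:X_t=j\}$. At each date $t\ge0$, toss a coin that succeeds with probability $m_{X_t}$. We say that the walk is *stopped* at the date $\zeta$ of the first success. For $m\ne0$, define
$$S=(I-(I-M)A)^{-1},\qquad P=SM,\qquad G=S(I-M).$$
For the walk started at $i$, $P_{ij}$ is the probability of being stopped at $j$. The entries $S_{ij}$ and $G_{ij}$ are the expected numbers of visits to $j$ at dates $t\le\zeta$ and $t<\zeta$ respectively. So $P$ is stochastic and $G$ is non-increasing in $m$. By (1),
$$y=Px+w,\qquad w=G\xi.\tag{3}$$

Let $p_i=P_{ii}$ be the influence of $i$'s seed on her own opinion, and let $h_{ij}=\Pr_i(T_j\le\zeta)$. The Markov property gives
$$P_{ij}=h_{ij}p_j,\qquad G_{ij}=h_{ij}G_{jj},\qquad G_{il}\ge h_{ij}G_{jl},\tag{4}$$
and
$$p_i=\frac{m_i}{m_i+(1-m_i)r_i},\qquad r_i=\sum_jA_{ij}(1-h_{ji}).\tag{5}$$
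Since $h_{ji}=E_j\prod_{t<T_i}(1-m_{X_t})$, the number $r_i\in[0,1]$ is a continuous, non-decreasing function of $m_{-i}$. It is positive exactly when $m_{-i}\ne0$.

When $m_i<1$, put $k_i=m_i/(1-m_i)$ and $\kappa_i=\rho_ik_i$. If all $m_i<1$, then with $K=\operatorname{diag}(k)$,
$$G=(K+I-A)^{-1},\qquad P=GK,\qquad\kappa G=\rho,\qquad\kappa P=\kappa.\tag{6}$$

### 3.2 Overweighting and cumulated errors

We attach two numbers to each player:
$$a_i(m)=\sigma_i^2(p_i-\pi_i),\qquad V_i(m)=\|w_i\|^2.$$
The first is her *overweight*, which measures the excess influence of her own seed. The second is the variance of the cumulated error in her opinion.

It is convenient to measure seeds and opinions from $y^*$. Let $z_i=x_i-y^*$ and $u_i=y_i-y^*$, so that $u=Pz+w$. Each $z_j$ and each $w_j$ is orthogonal to $y^*-\theta$, and $\langle z_l,z_j\rangle=\sigma_j^2\mathbf 1_{l=j}-v^*$. Hence
$$e_i=\|u_i\|^2=\sum_j\sigma_j^2(P_{ij}-\pi_j)^2+V_i,\qquad\langle u_i,z_j\rangle=\sigma_j^2P_{ij}-v^*.\tag{7}$$
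In particular $\langle u_i,z_i\rangle=a_i$. Since $\sum_jh_{ij}p_j=1$, we also have, for every $i$,
$$\sum_j(1-h_{ij})p_j=\sum_jp_j-1=\frac1{v^*}\sum_j\pi_ja_j.\tag{8}$$

**Proposition 1.** *An equilibrium exists. Every equilibrium lies in $(0,1)^n$ and satisfies $e_i=a_i$ for all $i$.*

The equality is BC's Proposition 6. By (7), misweighting the seeds has only a second-order effect on losses. In equilibrium, however, a player's excess loss equals her overweight, which is a first-order quantity. This suggests the index
$$\boxed{\ \Psi=\inf_{m\ne0}\ \max_i\ \max\{a_i(m),V_i(m)\}.\ }\tag{9}$$

### 3.3 Balanced profiles

A one-parameter family of profiles suffices to compute $\Psi$.

**Proposition 2.** *For each $a>0$ there is a profile $m^a\ne0$, independent of $\Omega$, such that:*

*(i) $a_i(m^a)\le a$ for all $i$, with equality whenever $m_i^a<1$;*

*(ii) if $m\ne0$ and $\max_ia_i(m)\le a$, then $m\le m^a$ and $V_i(m^a)\le V_i(m)$ for all $i$.*

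We call $m^a$ the *balanced profile* at level $a$. The proof computes it by a monotone iteration. Let $V(a)=\max_iV_i(m^a)$. By (ii), $V$ is non-increasing, and
$$V(a)\le a\ \Longrightarrow\ \Psi\le a,\qquad\qquad a>\Psi\ \Longrightarrow\ V(a)\le\Psi.\tag{10}$$
Thus $\Psi$ is the point where $V$ crosses the diagonal.

### 3.4 Comparing two profiles

We now compare a profile $m$ with a second profile $m'$, whose associated quantities carry primes. The first step bounds the error that can accumulate at a player under $m$ when the walk returns to her many more times under $m'$.

**Proposition 3.** *If $m\in(0,1)^n$ and $m'\ne0$, then for every $j$,*
$$\frac{G'_{jj}}{G_{jj}}\,\|w_j\|\le\|w'_j\|+\max_l\|w_l\|.$$

The second step is the core of the paper. If a balanced profile has little cumulated error, then every equilibrium produces nearly the same opinions as that profile.

**Proposition 4.** *Let $m$ be an equilibrium with largest excess loss $\Delta$. Let $a>0$, $m'=m^a$ and $\eta=2V(a)+2\sqrt{V(a)\Delta}$. If $\eta\le a$, then for every $i$,*
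$$\|u_i-u_i'\|^2\le2a+\eta\qquad\text{and}\qquad2\langle u_i,u_i'\rangle\le2a+\eta.$$

The two profiles face the same errors, so $\xi$ cancels when we subtract their equations. What remains are the pulls towards the seeds. Optimality makes a player's equilibrium pull $z_i-u_i$ orthogonal to $u_i$. Balance ensures that, when $m'_i<1$, no seed covaries more with $u'_i$ than her own. These two facts leave a single harmful term, the covariance of the two cumulated errors, and Proposition 3 controls it.

## 4 Choosing the rule

### 4.1 How big is the equilibrium loss?

**Result 1.** *For every irreducible network, all seed variances, and every $\Omega$ with positive diagonal and non-negative entries, every equilibrium satisfies*
$$\Psi\ \le\ \max_i\,(L_i-v^*)\ =\ \max_i\,\sigma_i^2(p_i-\pi_i)\ \le\ 169\,\Psi.$$
*Moreover $V_i\le169\Psi$ and $m_i\le m_i^{169\Psi}$ for every $i$.*

**Proof.** By Proposition 1 and (7), $0<V_i\le e_i=a_i\le\Delta$. Using the equilibrium itself in (9) gives $\Psi\le\Delta$.

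Suppose $\Delta>169\Psi$, and take $a=\Delta/6$. By (10), $V(a)<\Delta/169$. Therefore
$$\eta<\Big(\frac2{169}+\frac2{13}\Big)\Delta=\frac{28}{169}\Delta<a.$$
For a player with $e_i=\Delta$, Proposition 4 gives
$$\Delta\le\|u_i-u'_i\|^2+2\langle u_i,u'_i\rangle\le4a+2\eta<6a=\Delta,$$
a contradiction. The bound on $m_i$ follows from Proposition 2(ii). ∎

Equilibrium play thus solves problem (9) up to a constant factor. In particular, if there are several equilibria, their largest excess losses are within a factor 169 of each other.

### 4.2 When noise is small

Fix the network and the seed variances, and let $\Omega=\varpi\Omega^0$ with $\Omega^0$ fixed. Define
$$\omega=\operatorname{var}(\rho\cdot\xi),\qquad H=\sum_{i,j}\pi_i\pi_jE_iT_j,\qquad\Delta_0=(v^*H)^{2/3}\omega^{1/3}.$$
Here $\omega$ is proportional to $\varpi$, and $H$ is the mean travel time between two players drawn in proportion to their precisions. We write $\sim$ when a ratio tends to one.

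**Result 2.** *For all sufficiently small $\varpi$, the equilibrium profile $m$ is unique. As $\varpi\to0$, for every $i$,*
$$L_i-v^*=\sigma_i^2(p_i-\pi_i)\ \sim\ V_i\ \sim\ \Psi\ \sim\ \Delta_0,\qquad m_i\sim\frac{\pi_i}{\rho_i}\Big(\frac{\omega}{v^*H}\Big)^{1/3}.$$

BC's cumulated error variance $\widehat\varpi_i$ equals $V_i/(1-p_i)^2$. So Result 2 supplies the constant for each of the four quantities in their law. It also shows that the lower bound in Result 1 cannot be raised.

BC find that for small noise the directed circle outperforms the complete network and the star. In fact it outperforms every network.

**Result 3.** *Let $\sigma_i^2=1$ for all $i$, and let the errors have variance $\varpi$ and a common pairwise correlation $c\in[0,1]$. Fix an $n$-player network that is not a directed circle. For all sufficiently small $\varpi$, every player has a strictly larger equilibrium loss than on the $n$-player directed circle.*

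**Proof.** We have $\omega=\varpi(c+(1-c)\sum_i\rho_i^2)$. This is minimized by a uniform $\rho$, as on the circle.

From any starting point the $T_j$ are distinct non-negative integers, so $H\ge(n-1)/2$. Equality holds exactly when $X_0,\dots,X_{n-1}$ are always distinct, that is, when no cycle is shorter than $n$. The network then contains a cycle of length $n$, and any further link would close a shorter one. So the circle alone minimizes $\Delta_0$, and Result 2 applies. ∎

### 4.3 Simple examples

Take $\sigma_i^2=1$ and independent errors of variance $\varpi\le1$. On a complete network or a torus, balanced profiles are constant by symmetry. For a common value $k$ of the $k_i$,
$$a_i=\frac1n\sum_\lambda\frac{k}{k+\lambda}-\frac1n,\qquad V_i=\frac\varpi n\sum_\lambda\frac1{(k+\lambda)^2},$$
where $\lambda$ runs over the eigenvalues of $I-A$. The first expression increases in $k$ and the second decreases. Hence $\Psi$ lies between them for every $k$, and it suffices to find a $k$ at which they have the same order.

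**The complete network.** The eigenvalues are $0$ and, with multiplicity $n-1$, $n/(n-1)$. For $k\le2$, $a_i$ is of order $k$ and $V_i$ is of order $\varpi/(nk^2)+\varpi$. So, uniformly in $n$ and $\varpi$, the equilibrium value of $\Delta$ is of order
$$(\varpi/n)^{1/3}+\varpi.$$

**The $D$-dimensional torus.** As the side length grows, the averages converge to integrals over a cube of frequencies $\phi$, on which $\lambda$ is of order $|\phi|^2$. Integrating gives the middle columns below for small $k$. The last column then holds for each small $\varpi$ once the torus is large enough. Constants depend only on $D$.

| $D$ | order of $a_i$ | order of $V_i$ | order of $\Delta$ in equilibrium |
|---|---|---|---|
| 1 | $k^{1/2}$ | $\varpi k^{-3/2}$ | $\varpi^{1/4}$ |
| 2 | $k\log(1/k)$ | $\varpi/k$ | $(\varpi\log(1/\varpi))^{1/2}$ |
| 3 | $k$ | $\varpi k^{-1/2}$ | $\varpi^{2/3}$ |
| 4 | $k$ | $\varpi\log(1/k)$ | $\varpi\log(1/\varpi)$ |
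| $\ge5$ | $k$ | $\varpi$ | $\varpi$ |

On large networks the exponent can therefore lie on either side of $1/3$.

## 5 Implications for large networks

How badly can a network aggregate information? Consider connected simple undirected graphs in which player $i$ gives weight $1/d_i$ to each of her $d_i$ neighbors. Let $\sigma_i^2=1$ and $\Omega_{ii}=\varpi$ for all $i$. Call a graph *nearly regular* if its largest degree is at most twice its smallest. We distinguish four classes, indexed by $\beta$.

| | independent errors | any non-negative correlations |
|---|---|---|
| nearly regular graphs | $\beta=1$ | $\beta=2$ |
| all graphs | $\beta=3$ | $\beta=4$ |

**Result 4.** *There are universal constants $c,C>0$ such that the following holds for all $\beta\in\{1,2,3,4\}$, $n\ge3$ and $\varpi\in(0,1]$. Let*
$$f=\min\big\{(n^\beta\varpi)^{1/3},\ \varpi^{1/(3+\beta)}\big\}.$$
*(i) For every $n$-player graph and error structure in class $\beta$, every equilibrium has $L_i\le1/n+Cf$ for all $i$.*

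*(ii) For some $n$-player graph and error structure in class $\beta$, every equilibrium has $\max_iL_i\ge1/n+cf$.*

Over networks of all sizes, the sharp exponents are thus $1/4$, $1/5$, $1/6$ and $1/7$.

The intuition is as follows. To bring losses down to $1/N$, the walk must meet about $N$ players before it is stopped. Meanwhile it may visit each of them about $N$ times on a line, and about $N^2$ times in a clique attached to a line. Every visit adds the same persistent error again. The cumulated variance is then of order $\varpi N^{2+\beta}$, which matches $1/N$ when $1/N$ is of order $\varpi^{1/(3+\beta)}$.

Part (i) implies that all losses vanish as $n\to\infty$ and $\varpi\to0$, at any relative speed. No condition on centrality is needed.

## 6 Concluding remarks

The restriction to unweighted graphs in Result 4 cannot simply be dropped. If two players listen almost only to each other, some loss exceeds $1/4$, however large $n$ and however small $\varpi$ (see the end of the Appendix). Result 1 still applies to such networks.

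Several questions remain open. Result 1 determines the order of the largest excess loss, and other players may do much better. We have not optimized the constant 169, and we prove uniqueness only for small noise. Finally, our arguments use (2), so they do not cover negatively correlated errors.

## References

Adamic, L., T. Lento, E. Adar and P. Ng (2016). Information evolution in social networks. *Proceedings of WSDM*.

Aldous, D. and J. Fill (2002). *Reversible Markov Chains and Random Walks on Graphs*. Online monograph.

Amir, G., I. Arieli, G. Ashkenazi-Golan and R. Peretz (2021). Granular DeGroot dynamics – a model for robust naive learning in social networks. arXiv:2102.11768.

Banerjee, A. and O. Compte (2024). Consensus and disagreement: information aggregation under (not so) naive learning. *Journal of Political Economy* 132, 2790–2829. arXiv:2311.08256.

Barnes, G. and U. Feige (1996). Short random walks on graphs. *SIAM Journal on Discrete Mathematics* 9, 19–28.

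Brightwell, G. and P. Winkler (1990). Maximum hitting time for random walks on graphs. *Random Structures and Algorithms* 1, 263–276.

Como, G., F. Fagnani and A. Proskurnikov (2025). Wisdom of crowds through myopic self-confidence adaptation. arXiv:2506.18195.

DeGroot, M. (1974). Reaching a consensus. *Journal of the American Statistical Association* 69, 118–121.

Friedkin, N. and E. Johnsen (1990). Social influence and opinions. *Journal of Mathematical Sociology* 15, 193–206.

Ghaderi, J. and R. Srikant (2014). Opinion dynamics in social networks with stubborn agents: equilibrium and convergence rate. *Automatica* 50, 3209–3215.

Golub, B. and M. Jackson (2010). Naïve learning in social networks and the wisdom of crowds. *American Economic Journal: Microeconomics* 2, 112–149.

Jadbabaie, A. and A. Olshevsky (2019). Scaling laws for consensus protocols subject to noise. *IEEE Transactions on Automatic Control* 64, 1389–1402.

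Levin, D. and Y. Peres (2017). *Markov Chains and Mixing Times*, 2nd edition. American Mathematical Society.

Ugander, J., B. Karrer, L. Backstrom and C. Marlow (2011). The anatomy of the Facebook social graph. arXiv:1111.4503.

## Appendix

**Notation.** Let $g^j_{il}=E_i\#\{t<T_j:X_t=l\}$, computed for the walk without stopping. We use two standard facts.

- **(F1)** For an irreducible chain, $g^j_{il}+g^i_{jl}=\rho_l(E_iT_j+E_jT_i)$ (Aldous and Fill, 2002, Chapter 2).
- **(F2)** On a connected undirected graph, $\rho_l$ is proportional to $d_l$. For $i\ne j$, let $R_{ij}\le\operatorname{dist}(i,j)$ be the effective resistance. Then $E_iT_j+E_jT_i=R_{ij}\sum_ld_l$, and the walk from $i$ reaches $j$ before returning to $i$ with probability $1/(d_iR_{ij})$ (Levin and Peres, 2017, Chapters 9–10).

### A.1 Propositions 1 to 4

**Proof of Proposition 1.** We first recall BC's best response. Cutting the walk at its first return to $i$ gives
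$$y_i-\theta=m_i\delta_i+(1-m_i)\big(\xi_i+Y_i+(1-r_i)(y_i-\theta)\big).$$
Here $Y_i$ is a non-negative combination of the $\delta_j$ and $\xi_j$ with $j\ne i$, whose coefficients are continuous functions of $m_{-i}$ alone.

Suppose $m_{-i}\ne0$. Solving for $y_i$ and using (2) and (5),
$$L_i=p_i^2\sigma_i^2+(1-p_i)^2W_i,\qquad W_i=\|\xi_i+Y_i\|^2/r_i^2\ge\Omega_{ii}/r_i^2.$$
The map $m_i\mapsto p_i$ is an increasing bijection of $[0,1]$. So the best response is unique, interior and continuous, with $p_i/(1-p_i)=W_i/\sigma_i^2$. It yields $L_i=\sigma_i^2p_i$, which is $e_i=a_i$. It also has $k_i=r_iW_i/\sigma_i^2\ge\Omega_{ii}/\sigma_i^2$. Brouwer's theorem on the box $\prod_i[\Omega_{ii}/(\sigma_i^2+\Omega_{ii}),1]$ gives an equilibrium.

The profile $m=0$ is not an equilibrium, since $m_i=1$ gives a finite loss. So any equilibrium has some $m_j>0$. All other weights are then interior, and hence so is $m_j$. ∎

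**Proof of Proposition 2.** We use the usual monotone iteration for a greatest fixed point. Let $q_i=\min\{1,\pi_i+a/\sigma_i^2\}$, so that $a_i\le a$ if and only if $p_i\le q_i$. Put $\Phi_i(m)=1$ if $q_i=1$, and otherwise
$$\Phi_i(m)=\frac{q_ir_i}{1-q_i+q_ir_i}.$$
For $m\ne0$, (5) shows that $p_i\le q_i$ if and only if $m_i\le\Phi_i(m)$, and that $p_i=q_i$ if $m_i=\Phi_i(m)$.

The map $\Phi$ is continuous and non-decreasing. Its iterates from $(1,\dots,1)$ therefore decrease to a fixed point $m^a$, which dominates every $m$ with $m\le\Phi(m)$.

To see that $m^a\ne0$, take $k_i=s\pi_i/\rho_i$. Then $\kappa P=\kappa$ gives $p_j=\pi_j/\sum_i\pi_ih_{ij}$, which tends to $\pi_j<q_j$ as $s\to0$. So for small $s>0$ this profile satisfies $m\le\Phi(m)$.

We conclude that $p_i(m^a)=q_i$ for all $i$. This gives (i), since $m_i^a<1$ implies $q_i<1$. The variance comparison in (ii) follows from (2), because $G$ is non-increasing in $m$. ∎

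**Proof of Proposition 3.** The definitions give $G'(I-A)=I-P'$. Multiplying $(K+I-A)G=I$ on the left by $G'$, we get
$$G+G'KG=G'+P'G.$$
Let $\lambda=1+\sum_lG'_{jl}k_lh_{lj}$. By (4), row $j$ of the left side is at least $\lambda$ times row $j$ of $G$, with equality in column $j$.

The equality gives $\lambda G_{jj}\ge G'_{jj}$. The inequality and (2) give $\lambda\|w_j\|\le\|w'_j+(P'w)_j\|$. The claim follows because $P'$ is stochastic. ∎

**Proof of Proposition 4.** Write $U=u-u'$, $F_i=\|U_i\|^2$ and $c_i=\langle w_i,w'_i\rangle$. Recall that $\|w_i\|^2\le\Delta$ and $\|w_i'\|^2\le V(a)$.

*Step 1: covariances.* By (4) and (7), $\langle u'_i,z_l\rangle\le a'_l\le a$ for all $l$. Since $u_i=\sum_lP_{il}z_l+w_i$,
$$\langle u_i,u'_i\rangle\le a+c_i.\tag{11}$$
As $2c_i\le\eta$, this proves the second claim.

In equilibrium $\langle u_i,z_i-u_i\rangle=a_i-e_i=0$. If $m'_i<1$, then $\langle u_i',z_i\rangle=a$, so
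$$\langle U_i,z_i-u_i\rangle=\langle u'_i,u_i\rangle-a\le c_i.\tag{12}$$
Using $a_i=e_i$ again, we have for every $i$
$$F_i-2\langle U_i,z_i-u'_i\rangle=\langle u_i-u'_i,\,u_i+u'_i-2z_i\rangle=2a'_i-e_i-e'_i\le2a-e_i.\tag{13}$$

*Step 2: a recursion for $F$.* Suppose $m'_i<1$. Equation (1) reads $u_i-(Au)_i=k_i(z_i-u_i)+\xi_i$, and similarly for $u'_i$. Subtracting,
$$U_i-(AU)_i=k_i(z_i-u_i)-k'_i(z_i-u'_i).$$
Take the inner product with $2U_i$. Since $2\langle U_i,U_i-U_j\rangle\ge F_i-F_j$, (12) and (13) give
$$(1+k'_i)F_i-(AF)_i\le2k_ic_i+k'_i(2a-e_i).$$
Multiplying by $1-m'_i$,
$$F_i-(1-m'_i)(AF)_i\le2(1-m'_i)k_ic_i+m'_i(2a-e_i).$$
This also holds when $m'_i=1$, because then $u'_i=z_i$ and it reduces to (13). Applying the non-negative matrix $S'$ yields
$$F_i\le\sum_j\big[\,2G'_{ij}k_jc_j+P'_{ij}(2a-e_j)\,\big].\tag{14}$$

*Step 3: the error term.* Proposition 3 and the Cauchy–Schwarz inequality give $2c_jG'_{jj}/G_{jj}\le\eta$. If $m'_j<1$, then $p_j/p'_j=(v^*+e_j)/(v^*+a)$. Using (4), $k_j=p_j/G_{jj}$ and $\eta\le a$,
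$$2G'_{ij}k_jc_j\le h'_{ij}\,p_j\,\eta=P'_{ij}\,\eta\,\frac{v^*+e_j}{v^*+a}\le P'_{ij}(\eta+e_j).$$
If $m'_j=1$, the final bound holds because $G'_{ij}=0$. Substituting in (14), the terms $e_j$ cancel, and $F_i\le2a+\eta$. ∎

### A.2 Result 2

**Lemma A1.** *Fix the network and the seed variances. Take a sequence of profiles in $(0,1)^n$ along which all $a_i\to0$, and let $s=\sum_i\kappa_i$. The matrix $\Omega$ may vary along the sequence. Then $s\to0$ and*
$$m_i\sim s\pi_i/\rho_i,\qquad V_i\sim\omega/s^2,\qquad1-h_{ij}=O(s),\qquad\sum_j\pi_ja_j\sim v^*Hs.$$

**Proof.** We have $p_j\to\pi_j$, so (8) gives $h_{ij}\to1$. Since $m_i\le1-h_{ij}$ for $j\ne i$, both $m$ and $s$ tend to zero.

By (6), $\kappa_j=p_j\sum_i\kappa_ih_{ij}\sim s\pi_j$, which is the first estimate. Then $G_{ij}=h_{ij}p_j/k_j\sim\rho_j/s$. This gives the second estimate, because all terms of $V_i=\sum_{j,l}G_{ij}G_{il}\Omega_{jl}$ are non-negative.

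Next, by dominated convergence,
$$1-h_{ij}=\sum_lm_l\,E_i\#\{t<T_j:\ t\le\zeta,\ X_t=l\}=s\Big(\sum_l\frac{\pi_l}{\rho_l}g^j_{il}+o(1)\Big).$$
Multiply by $\pi_ip_j$ and sum over $i$ and $j$. Pairing $(i,j)$ with $(j,i)$ and using (F1), the total is $s(H+o(1))$. By (8), it also equals $\sum_j\pi_ja_j/v^*$. ∎

**Proof of Result 2.**

*Step 1: equilibria.* For fixed $a$, $V(a)$ is proportional to $\varpi$, so $\Psi\to0$ by (10). By Result 1, Lemma A1 applies to any sequence of equilibria with $\varpi\to0$.

Since $a_j=e_j\ge0$, the lemma gives $a_j=O(s)$. Hence $P_{ij}-\pi_j=O(s)$, and (7) gives $a_i=V_i+O(s^2)$. Averaging with weights $\pi_i$, we obtain $\omega/s^2\sim v^*Hs$. So $s\sim(\omega/(v^*H))^{1/3}$ and $e_i\sim V_i\sim\Delta_0$. The formula for $m_i$ follows.

*Step 2: the index.* We know that $\Psi\le\Delta\sim\Delta_0$. Fix $c\in(0,1)$ and put $a=c\Delta_0$. For small $\varpi$, the profile $m^a$ is interior and all its overweights equal $a$. Lemma A1 gives $V(a)\sim\Delta_0^3/a^2=a/c^3$. So eventually $V(a)>a$, and then $\Psi\ge a$ by (10). Hence $\Psi\sim\Delta_0$.

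*Step 3: uniqueness.* Write $k_i=s\mu_i/\rho_i$ with $\sum_i\mu_i=1$. The matrix $I-A$ has rank $n-1$, so its adjugate is $c_0\mathbf 1\rho$ with $c_0\ne0$. The polynomial $\det(K+I-A)$ in $(s,\mu)$ is therefore $c_0s+O(s^2)$. It follows that $\widehat G=sG$ and $P=\widehat G\operatorname{diag}(\mu_j/\rho_j)$ extend analytically to a neighborhood of $(s,\mu)=(0,\pi)$. At $s=0$ they equal $\mathbf 1\rho$ and $\mathbf 1\mu$.

Put $\tau=\varpi/s^2$ and $\omega_0=\omega/\varpi>0$. The conditions $L_i=\sigma_i^2p_i$ become
$$\sigma_i^2P_{ii}-\sum_j\sigma_j^2P_{ij}^2-\tau\,(\widehat G\Omega^0\widehat G^\top)_{ii}=0,\qquad i=1,\dots,n.$$
They hold at $(s,\mu,\tau)=(0,\pi,0)$. At that point their differential in $(\mu,\tau)$ is $\sigma_i^2d\mu_i-\omega_0d\tau$, which is invertible on the space $\sum_id\mu_i=0$. By the implicit function theorem, the nearby solutions form a single analytic curve $(s,\mu(s),\tau(s))$.

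By Step 1, all equilibria lie on this curve when $\varpi$ is small, and they satisfy $\tau\sim v^*Hs/\omega_0$. Hence $\tau'(0)>0$, and $s^2\tau(s)$ is strictly increasing for small $s>0$. So $\varpi=s^2\tau(s)$ determines $s$, and therefore $m$. ∎

### A.3 Result 4

In this subsection $\sigma_i^2=1$ and $\Omega_{ii}=\varpi$ for all $i$.

**Lemma A2.** *Let $a>0$ and $p=1/n+a<1$. On a connected undirected graph, the profile $m^a$ has $G_{jj}\le18/(ap)$ for all $j$. If the graph is nearly regular, it has $G_{jj}\le42/a$.*

**Proof.** All $p_l$ equal $p$, so $\sum_lh_{jl}=1/p$.

Fix $l\ne j$ and start the walk at $j$. Let $\alpha$ be the probability that it reaches $l$ without first being stopped or returning to $j$. Let $\alpha'$ be the probability that it is stopped before reaching $l$ or returning to $j$. Then $h_{jl}=\alpha/(\alpha+\alpha')$ and $\alpha'\le1/S_{jj}$. By (F2), $\alpha+\alpha'\ge1/(d_j\operatorname{dist}(j,l))$. If $l$ is a neighbor of $j$, we also have $\alpha\ge(1-m_j)/d_j$. Since $G_{jj}=(1-m_j)S_{jj}$,
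$$1-h_{jl}\le\frac{d_j\operatorname{dist}(j,l)}{G_{jj}}\ \text{ for all }l,\qquad h_{jl}\ge\frac{G_{jj}}{G_{jj}+d_j}\ \text{ for neighbors }l.\tag{15}$$

Let $N=\min\{n,\lceil2/p\rceil\}\le3/p$. Whichever term attains the minimum, $1-1/(pN)\ge a/(2p)$.

Suppose first that $d_j\ge N$. Then $N<n$, so $d_j\ge2/p$. Summing the second inequality in (15) over the neighbors gives $1/G_{jj}+1/d_j\ge p$. Hence $G_{jj}\le2/p\le2/a$, which implies both bounds.

Suppose now that $d_j<N$. Take $N$ players nearest to $j$, including $j$, and let $R\le N$ be the largest of their distances to $j$. Summing the first inequality in (15) over them gives $N-1/p\le Nd_jR/G_{jj}$. Thus
$$G_{jj}\le2p\,d_jR/a.$$
The general bound follows from $d_jR\le N^2\le9/p^2$.

For the other bound, note that the ball of radius $R-1$ around $j$ has fewer than $N$ players. Along a shortest path of length $R$ from $j$, take the vertices at distances $0,3,6,\dots$ not exceeding $R-2$. There are at least $(R-1)/3$ of them, and their neighborhoods are disjoint and lie in that ball. In a nearly regular graph each neighborhood has at least $d_j/2$ players. So $d_j(R-1)\le6N$, and $d_jR\le7N\le21/p$. ∎

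**Proof of Result 4(i).** Consider $m^a$, with $p=1/n+a$. If $p\ge1$, then $m^a=(1,\dots,1)$ and $V(a)=0$.

Otherwise, let $\overline G=\max_jG_{jj}$, and recall that $G_{ij}=h_{ij}G_{jj}$ and $\sum_jh_{ij}=1/p$. With independent errors, $V_i=\varpi\sum_jG_{ij}^2\le\varpi\overline G^2/p$. With any correlations, $V_i\le\varpi(\sum_jG_{ij})^2\le\varpi\overline G^2/p^2$. In each of the four classes, Lemma A2 now gives
$$V(a)\le\frac{42^2\,\varpi}{a^2p^\beta}.$$
Take $a=13f$. Since $p\ge\max\{a,1/n\}$, we have $a^3p^\beta\ge13^3\varpi\ge42^2\varpi$. Thus $V(a)\le a$ and $\Psi\le13f$. Result 1 completes the proof. ∎

The lower bound uses a restart argument of the kind familiar from Khas'minskii's lemma.

**Lemma A3.** *On any network, let $m\in(0,1)^n$ and fix a player $l$. Let $J$ be a set of players, not containing $l$, that the walk can leave only by moving to $l$. Suppose $1-h_{il}\le\epsilon\le1/2$ for all $i\in J$. Then for all $i\in J$,*
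$$\sum_jg^l_{ij}k_j\le2\epsilon,\qquad\Big\|\sum_jg^l_{ij}\xi_j\Big\|\le2\max_j\|w_j\|.$$

**Proof.** Let $\widetilde G_{ij}\le G_{ij}$ be the expected number of visits to $j$ strictly before $\min\{\zeta,T_l\}$. Let $\widetilde P_{ij}=\Pr_i(\zeta<T_l,\ X_\zeta=j)=\widetilde G_{ij}k_j$. For $i\in J$, row $i$ of $\widetilde P$ is supported on $J$ and sums to $1-h_{il}$. Splitting the walk at $\zeta$ gives
$$g^l_{i\cdot}=\widetilde G_{i\cdot}+\sum_{j\in J}\widetilde P_{ij}\,g^l_{j\cdot}.$$
Let $B_1$ and $B_2$ be the maxima over $i\in J$ of the two quantities to be bounded. The identity gives $B_1\le\epsilon+\epsilon B_1$. Together with (2), it also gives $B_2\le\max_j\|w_j\|+\epsilon B_2$. ∎

**Proof of Result 4(ii).** Place players $1,\dots,n$ on a line, and let $N\le n/2$ be chosen below. If $\beta\in\{3,4\}$, add all links among $1,\dots,N$. Take the errors independent if $\beta$ is odd and identical if $\beta$ is even. This structure belongs to class $\beta$. For $j\le N$ we have $d_j\ge1$, and $d_j\ge N/2$ when the links are added. Hence
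$$Q:=N^2\Big\|\sum_{j\le N}d_j\xi_j\Big\|^2\ge\frac{\varpi N^{2+\beta}}4.$$
The resistance between players $N$ and $2N$ is $N$. By (F1) and (F2),
$$g^{2N}_{N,j}+g^N_{2N,j}=Nd_j\quad\text{for all }j,\tag{16}$$
and the second term vanishes for $j\le N$.

In any equilibrium, $1/n\le p_j\le1/n+\Delta$ and $\|w_j\|^2\le\Delta$. Let $N_0=\lceil\varpi^{-1/(3+\beta)}\rceil$, so that $1/N_0\ge f/2$.

*Case 1: $n\ge8N_0$.* Take $N=N_0$. Suppose $\Delta\le1/(8N)$. Then for $i<2N$,
$$1-h_{i,2N}\le\sum_{j<2N}P_{ij}\le2N(1/n+\Delta)\le1/2.$$
Apply Lemma A3 with $l=2N$ and $J=\{1,\dots,2N-1\}$. With (2) and (16), it gives $Q\le4\Delta$, so $\Delta\ge\varpi N^{2+\beta}/16\ge1/(16N)$. Thus, whether or not $\Delta\le1/(8N)$, we have $\Delta\ge1/(16N)\ge f/32$.

*Case 2: $n<8N_0$.* Take $N=\lfloor n/3\rfloor\ge n/5$, and put $\epsilon=5n\Delta$. If $\epsilon>1/2$, then $\Delta>1/(10n)\ge f/160$. So assume $\epsilon\le1/2$.

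Let $l\in\{N,2N\}$ and $i\ne l$. At least $N$ players $j$, counting $l$, can be reached from $i$ only through $l$. Each has $h_{ij}\le h_{il}$. So (8) gives $N(1-h_{il})/n\le n\Delta$, and hence $1-h_{il}\le\epsilon$.

Apply Lemma A3 to both values of $l$, with $J$ the set of all other players. By (16), $N\sum_jd_jk_j\le4\epsilon$. Also, $\kappa G=\rho$ gives $\sum_jd_j\xi_j=\sum_id_ik_iw_i$. Using (2) and the triangle inequality,
$$Q\le\Big(N\sum_id_ik_i\Big)^2\Delta\le400\,n^2\Delta^3.$$
Since $N\ge n/5$, it follows that $\Delta^3\ge n^\beta\varpi/(1600\cdot5^6)$. Hence $\Delta\ge f/300$. ∎

**The weighted example of Section 6.** Take any irreducible network with $A_{12}=1$, $A_{21}=1-b$ and $A_{23}=b$, where $0<b<\sqrt\varpi\le1$. Suppose an equilibrium has $L_i\le1/4$ for all $i$. Then $1-h_{i3}\le p_1+p_2\le1/2$ for $i=1,2$. Since $g^3_{22}=1/b$, Lemma A3 with $J=\{1,2\}$ and $l=3$ gives $\sqrt\varpi/b\le2\max_j\|w_j\|\le1$. This contradicts the choice of $b$. ∎
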